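\documentclass{scrartcl}

\usepackage{amsmath,amssymb,amsthm}
\usepackage{mathtools}
\usepackage{enumitem}
\usepackage[T1]{fontenc}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Sd}{\mathcal{S}_d}
\renewcommand{\d}{\,\mathrm{d}}

\title{A Short Proof of the Error Estimates for Kernel Slicing}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}\noindent
Slicing turns a high-dimensional kernel sum into one-dimensional Fourier sums.
Rux, Hertrich and Neumayer compute the required cosine coefficients by least squares and bound the resulting error.
Their analysis rests on Hardy's inequality and on a shrinking cutoff, whose width is tuned separately for $L^2$ and $H^1$.
We give a shorter, self-contained proof, in which one fixed low-pass filter handles both norms and nothing has to be tuned.
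Under the same assumptions, it yields faster rates and a dimension-free bound for the slicing operator on $H^1$.
\end{abstract}

\section{Introduction}\label{sec:intro}

Many algorithms in statistics and machine learning spend most of their time on kernel sums
\begin{equation}\label{eq:sum}
 \sum_{n=1}^N F(\|x_n-y_m\|)w_n,\qquad m=1,\ldots,M,
\end{equation}
with points $x_n,y_m\in\R^d$ and weights $w_n\in\R$.
Slicing \cite{H2024} avoids the $NM$ kernel evaluations by means of an approximation
\begin{equation}\label{eq:slicing}
 F(\|x\|)\approx\frac1P\sum_{i=1}^P q(|\langle\xi_i,x\rangle|),\qquad \|x\|\le1,
\end{equation}
where $\xi_1,\ldots,\xi_P$ are independent and uniformly distributed on the sphere $\mathbb S^{d-1}$.
If $q$ is a cosine polynomial with $K$ terms, then each direction contributes a one-dimensional sum that fast Fourier methods can evaluate.

The expectation of the right-hand side of \eqref{eq:slicing} is written $\Sd[q](\|x\|)$, and $\Sd$ is called the slicing operator.
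Rux, Hertrich and Neumayer \cite{RHN2025} choose $q$ by minimizing the \emph{forward error} $F-\Sd[q]$ in $L^2$ or $H^1$.
Their main theoretical result is an error analysis of this method in three parts.
They bound the operator norm of $\Sd$ \cite[Thm.~5]{RHN2025}, and they control the mean square error in \eqref{eq:slicing} by the forward error and a norm of $q$ \cite[Thm.~10, Cor.~12]{RHN2025}.
The last and hardest part is \cite[Prop.~13]{RHN2025}: if $d\ge3$ and $F=\Sd[f]$ with $f(|\cdot|)\in H^r([-1,1])$ for some $r\ge1$, then the smallest forward error is
\begin{equation}\label{eq:old}
 \mathcal O\Bigl(K^{-\frac{r(d-1)}{d-1+2r}}\Bigr)\ \text{ in }L^2([0,1])
 \qquad\text{and}\qquad
 \mathcal O\Bigl(K^{-\frac{(r-1)(d-3)}{d-3+2r}}\Bigr)\ \text{ in }H^1([0,1]).
\end{equation}

The difficulty is that the even periodic extension of $f$ usually has a kink at $1$, however smooth $f$ is.
In \cite{RHN2025}, the kink is removed by a cutoff of width $\varepsilon$.
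This calls for derivative bounds on the cutoff, the Leibniz rule, a Fourier truncation estimate and bounds on the discarded part.
The resulting loss $\varepsilon^{-r}$ is then balanced against the other terms, once for each norm.

\paragraph{Contribution and Outline}
We prove all three parts at full strength, without using any result of \cite{RHN2025}.
The main simplification is to leave the kink in place.
A smooth filter concentrates its effect within distance about $1/K$ of the endpoint, and $\Sd$ maps the indicator of such a layer to a function of norm $\mathcal O(K^{-d/2})$.
This gives the exponents $\min\{r,d/2\}$ and $\min\{r,d/2\}-1$ in place of those in \eqref{eq:old}.

Section~\ref{sec:background} collects earlier work and notation.
Section~\ref{sec:operator} contains the norm bounds and the estimate for the boundary layer.
The minimization problem and the filter are introduced in Section~\ref{sec:min}.
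We derive the error estimates in Section~\ref{sec:error} and close with Section~\ref{sec:concl}.

\section{Background}\label{sec:background}

We first indicate where our tools come from and then fix the notation.

\subsection{Related Literature}

\paragraph{Slicing}
The summation method is due to Hertrich \cite{H2024}.
Its variance and the choice of directions are studied in \cite{HJQ2025}, and the inversion of $\Sd$ in \cite{RQS2024}.
The closest work to ours is \cite{RHN2025}, which contains the only earlier proof of \eqref{eq:old} known to us.
We take from it the idea that $\Sd$ damps errors located near $1$, and Lemma~\ref{lem:layer} is an elementary counterpart of \cite[eqs.~(51)--(53)]{RHN2025}.
We also keep its bias--variance argument, which is already short.

\paragraph{Averages of Dilations}
The operator $\Sd$ is a weighted Hardy--Littlewood average, or Hausdorff operator.
The $L^p$ bound for such operators and its proof by Minkowski's integral inequality are classical, see \cite[Thm.~319]{HLP1952}, \cite{X2001} and \cite[Thm.~2.3]{CH2012}.
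Related operators on Sobolev spaces are treated in \cite{M2024,ZG2019}.
Our proof of Theorem~\ref{thm:norm} follows this tradition of estimating one dilation at a time.

\paragraph{Spectral Filters}
Tapering Fourier coefficients while keeping the low frequencies intact goes back to de la Vall\'ee Poussin.
It is well known that smooth filters give high accuracy away from a singularity, see Vandeven \cite{V1991} and the surveys \cite{GS1997,T2007}.
Our contribution is to combine this localization with the damping by $\Sd$.
The few properties of filters that we need are derived below.

\subsection{Notations}

We write $\|\cdot\|_p$ for the norm of $L^p=L^p([0,1])$, and $L^p(w)$ for the corresponding space with measure $w(s)\d s$.
The space $H^1=H^1([0,1])$ has the norm $\|v\|_{H^1}^2=\|v\|_2^2+\|v'\|_2^2$.
Integrating $v(x)^2\le v(y)^2+\|2vv'\|_1\le v(y)^2+\|v\|_{H^1}^2$ over $y\in[0,1]$ gives
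\begin{equation}\label{eq:sobolev}
 \|v\|_\infty^2\le 2\|v\|_2^2+\|v'\|_2^2\le 2\|v\|_{H^1}^2 .
\end{equation}

Let $\hat g(\omega)=\int_\R g(x)\mathrm e^{-2\pi\mathrm i x\omega}\d x$.
For real $r\ge1$, the space $H^r(\R)$ has the norm $\|g\|_{H^r(\R)}^2=\int_\R(1+|2\pi\omega|^2)^r|\hat g(\omega)|^2\d\omega$.
Its elements are bounded and continuous, because $\hat g$ is integrable by the Cauchy--Schwarz inequality.
As usual, $H^r([-1,1])$ consists of their restrictions to $[-1,1]$.
For integer $r$, this includes every function with $r$ weak derivatives in $L^2([-1,1])$: continue it by its Taylor polynomials of degree $r-1$ at $\pm1$, and multiply by a function in $C_c^\infty(\R)$ that equals $1$ on $[-1,1]$.

\section{The Slicing Operator}\label{sec:operator}

Let $d\ge3$ from now on.
In spherical coordinates, one sees that the modulus of a coordinate of a uniform point on $\mathbb S^{d-1}$ has the probability density
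\[
 \varrho_d(t)=c_d(1-t^2)^{\frac{d-3}{2}}\le c_d,\quad t\in[0,1],
 \qquad\text{where}\quad c_d=\frac{2\Gamma(\frac d2)}{\sqrt\pi\,\Gamma(\frac{d-1}{2})}.
\]
By rotation invariance, the slicing operator is therefore an average of the dilations $\mathcal D_tv(s)=v(ts)$, namely
\begin{equation}\label{eq:Sd}
 \Sd[v](s)=\int_0^1 v(ts)\varrho_d(t)\d t,\qquad s\in[0,1].
\end{equation}

\begin{theorem}[Operator Norm]\label{thm:norm}
The operator $\Sd$ has the following properties.
\begin{enumerate}[itemsep=0pt]
 \item[(i)] For $1<p<\infty$, it maps $L^p$ to $L^p$ with norm at most $\int_0^1t^{-1/p}\varrho_d(t)\d t\le\frac{c_dp}{p-1}$.
 \item[(ii)] It maps $L^\infty$ to $L^\infty$ with norm $1$.
 \item[(iii)] If $w\ge0$ and $C_w\coloneqq\int_0^1\frac{w(s)}{s}\d s<\infty$, it maps $L^1$ to $L^1(w)$ with norm at most $c_dC_w$.
 \item[(iv)] It maps $H^1$ to $H^1$ with norm at most $\sqrt2$, and $|\Sd[v]'|\le\Sd[|v'|]$ a.e.\ for $v\in H^1$.
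\end{enumerate}
\end{theorem}

Each part takes a few lines, see Appendix~\ref{app:norm}.
The theorem contains \cite[Thm.~5]{RHN2025}, where the constant in (iv) is $(2+c_d/2)^{1/2}$ and grows with $d$.
Next, we measure how little $\Sd$ sees of the right endpoint.

\begin{lemma}[Boundary Layer]\label{lem:layer}
For $\delta>0$, let $\chi_\delta$ be the indicator function of the set $I_\delta=\{x\in[0,1]:x>1-\delta\}$.
Then $\|\Sd[\chi_\delta]\|_2\le b_d\,\delta^{d/2}$ with $b_d\coloneqq2^{(d-3)/2}c_d$.
\end{lemma}

\begin{proof}
If $s,t\in[0,1]$ and $ts\in I_\delta$, then both $s$ and $t$ lie in $I_\delta$.
This interval has length at most $\delta$, and $\varrho_d\le c_d(2\delta)^{(d-3)/2}$ on it.
Hence $0\le\Sd[\chi_\delta]\le b_d\,\delta^{(d-1)/2}\chi_\delta$, and $\|\chi_\delta\|_2\le\delta^{1/2}$.
\end{proof}

\section{Slicing as Minimization Problem}\label{sec:min}

For an integer $K\ge1$, let $\mathcal G_K$ be the real span of $\cos(\pi k\,\cdot)$, $k=0,\ldots,K-1$.
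The method of \cite{RHN2025} selects the function $q$ in \eqref{eq:slicing} by solving the finite-dimensional least squares problem
\begin{equation}\label{eq:min}
 \min_{q\in\mathcal G_K}\ \|F-\Sd[q]\|_{\mathcal H}^2+\tau^2\|q\|_{\mathcal G}^2,
 \qquad \mathcal H,\mathcal G\in\{L^2,H^1\},\quad\tau\ge0 .
\end{equation}
To bound the minimum, it suffices to exhibit one good competitor.

\paragraph{Choice of the Filter}
Fix an even $\sigma\in C^\infty(\R)$ with $0\le\sigma\le1$ such that $\sigma(\omega)=1$ for $|\omega|\le\frac14$ and $\sigma(\omega)=0$ for $|\omega|\ge\frac12$.
Let $\psi$ be the real, even Schwartz function with $\hat\psi=\sigma$.
For bounded continuous $v\colon\R\to\R$, let $Q_Kv$ be the convolution of $v$ with $K\psi(K\,\cdot)$.
Thus, $Q_K$ multiplies the frequency $\omega$ by $\sigma(\omega/K)$.
Differentiating the kernel shows that $Q_Kv$ is smooth with
\begin{equation}\label{eq:filter}
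 (Q_Kv)^{(j)}(x)=K^j\int_\R v\Bigl(x-\frac zK\Bigr)\psi^{(j)}(z)\d z,\qquad j=0,1.
\end{equation}

\paragraph{Choice of the Competitor}
Given $f\in C([0,1])$, let $\tilde f$ be its even $2$-periodic extension and put
\begin{equation}\label{eq:competitor}
 q_K\coloneqq Q_K\tilde f .
\end{equation}
This function is real, even and $2$-periodic.
Its Fourier coefficient at $\mathrm e^{\pi\mathrm ikx}$ is that of $\tilde f$ times $\sigma(k/(2K))$, and so vanishes for $|k|\ge K$.
Hence $q_K\in\mathcal G_K$.

\section{Error Estimates}\label{sec:error}

Let $q,F\in C([0,1])$ and $s=\|x\|\le1$.
We denote by $\mathbb V_d[q](s)$ the variance of $q(|\langle\xi_1,x\rangle|)$, and by
\[
 \mathcal E_{d,P}[q,F](s)^2\coloneqq
 \mathbb E\biggl[\Bigl(\frac1P\sum_{i=1}^Pq(|\langle\xi_i,x\rangle|)-F(s)\Bigr)^2\biggr]
\]
the mean square error of \eqref{eq:slicing}.
The first result reduces this error to the objective in \eqref{eq:min}.
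It recovers \cite[Thm.~10, Cor.~12]{RHN2025}, with $2$ instead of $3$ in the last term of \eqref{eq:mse_inf}.

\begin{theorem}[Mean Square Error]\label{thm:mse}
For $q,F\in C([0,1])$, we have on $[0,1]$ that
\begin{equation}\label{eq:decomp}
 \mathcal E_{d,P}[q,F]^2=|F-\Sd[q]|^2+P^{-1}\mathbb V_d[q].
\end{equation}
For $w$ as in Theorem~\ref{thm:norm}(iii) and for $q,F\in H^1$, respectively, it follows that
\begin{align}
 \|\mathcal E_{d,P}[q,F]\|_{L^2(w)}^2&\le\|F-\Sd[q]\|_{L^2(w)}^2+c_dC_wP^{-1}\|q\|_2^2,\label{eq:mse_2}\\
 \|\mathcal E_{d,P}[q,F]\|_\infty^2&\le2\|F-\Sd[q]\|_{H^1}^2+2P^{-1}\|q\|_{H^1}^2.\label{eq:mse_inf}
\end{align}
\end{theorem}

\begin{proof}
By independence, the average in \eqref{eq:slicing} has mean $\Sd[q](s)$ and variance $\mathbb V_d[q](s)/P$, which gives \eqref{eq:decomp}.
A variance is at most the second moment, so $\mathbb V_d[q]\le\Sd[q^2]$.
Applying Theorem~\ref{thm:norm}(iii) to $q^2$ yields \eqref{eq:mse_2}, while Theorem~\ref{thm:norm}(ii) and \eqref{eq:sobolev} yield \eqref{eq:mse_inf}.
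\end{proof}

We now come to the central estimate.

\begin{theorem}[Forward Error]\label{thm:forward}
Let $r\ge1$ and $F=\Sd[f]$ with $f(|\cdot|)\in H^r([-1,1])$, and set $\mu\coloneqq\min\{r,d/2\}$.
Then there is a constant $C$, independent of $K$, such that the functions $q_K\in\mathcal G_K$ from \eqref{eq:competitor} satisfy for all $K\ge1$
\[
 \|F-\Sd[q_K]\|_2\le CK^{-\mu}
 \qquad\text{and}\qquad
 \|F-\Sd[q_K]\|_{H^1}\le CK^{1-\mu}.
\]
In particular, these bounds hold for the minimizers of \eqref{eq:min} with $\tau=0$ and $\mathcal H=L^2$ or $\mathcal H=H^1$, respectively.
\end{theorem}

\begin{proof}
Let $g\in H^r(\R)$ extend $f(|\cdot|)$.
The function $u\coloneqq g-\tilde f$ vanishes on $[-1,1]$, and $B\coloneqq\sup_\R|u|$ is finite.
On $[0,1]$, we have the identity
\begin{equation}\label{eq:split}
 f-q_K=(g-Q_Kg)+Q_Ku .
\end{equation}
Fix $j\in\{0,1\}$.
The multiplier $1-\sigma(\omega/K)$ takes values in $[0,1]$ and vanishes for $|2\pi\omega|\le K$.
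Since $j\le r$, Plancherel's theorem gives
\begin{equation}\label{eq:smooth}
 \|(g-Q_Kg)^{(j)}\|_2
 \le\biggl(\int_{|2\pi\omega|>K}|2\pi\omega|^{2j}|\hat g(\omega)|^2\d\omega\biggr)^{1/2}
 \le K^{j-r}\|g\|_{H^r(\R)}.
\end{equation}
For $x\in[0,1]$, the value $u(x-z/K)$ can be nonzero only if $x+|z|/K>1$.
Thus, \eqref{eq:filter} implies
\begin{equation}\label{eq:layers}
 |(Q_Ku)^{(j)}(x)|\le K^j\int_\R B\,\chi_{|z|/K}(x)\,|\psi^{(j)}(z)|\d z .
\end{equation}
By \eqref{eq:Sd} and Theorem~\ref{thm:norm}(iv), we have $|(F-\Sd[q_K])^{(j)}|\le\Sd[|(f-q_K)^{(j)}|]$, and we insert \eqref{eq:split} on the right.
For the first summand, we use \eqref{eq:smooth} and Theorem~\ref{thm:norm}(i).
For the second, we use \eqref{eq:layers}, Tonelli's theorem, Minkowski's integral inequality and Lemma~\ref{lem:layer}.
This gives
\begin{equation}\label{eq:final}
 \|(F-\Sd[q_K])^{(j)}\|_2
 \le 2c_d\|g\|_{H^r(\R)}\,K^{j-r}
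 +b_dB\,K^{j-d/2}\int_\R|z|^{d/2}|\psi^{(j)}(z)|\d z .
\end{equation}
The integral is finite because $\psi$ is a Schwartz function.
The case $j=0$ is the $L^2$ bound, and the sum of both cases gives the $H^1$ bound.
\end{proof}

Theorem~\ref{thm:forward} implies \eqref{eq:old} for all $d\ge3$ and $r\ge1$, since
\[
 \frac{r(d-1)}{d-1+2r}<\min\Bigl\{r,\frac{d-1}2\Bigr\}\le\mu,
 \qquad
 \frac{(r-1)(d-3)}{d-3+2r}\le\min\Bigl\{r-1,\frac{d-3}2\Bigr\}\le\mu-1 .
\]
For example, if $d=10$ and $r=5$, the exponents $45/19$ and $28/17$ become $5$ and $4$.
This completes the proof of the results of \cite{RHN2025} listed in Section~\ref{sec:intro}.
The argument has two further consequences.

\begin{remark}[One More Order]\label{rem:more}
Theorem~\ref{thm:forward} also holds with $\mu=\min\{r,d/2+1\}$.
For $r\le3/2$, this is the same exponent as before.
For $r>3/2$, the Cauchy--Schwarz inequality shows that $\omega\hat g(\omega)$ is integrable.
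Hence $g$, $\tilde f=f(\operatorname{dist}(\cdot,2\mathbb Z))$ and $u$ are Lipschitz continuous.
As $u(x)=0$ for $x\in[0,1]$, we may replace $B$ in \eqref{eq:layers} by $\operatorname{Lip}(u)|z|/K$.
The last term of \eqref{eq:final} then becomes $\mathcal O(K^{j-d/2-1})$.
\end{remark}

Unlike a cutoff, the filter does not increase the $H^1$ norm.
We therefore also obtain a rate for the total error of the regularized method.

\begin{corollary}\label{cor:total}
In the setting of Theorem~\ref{thm:forward}, let $q^\ast$ solve \eqref{eq:min} with $\mathcal H=\mathcal G=H^1$ and $\tau^2=1/P$. Then
\[
 \|\mathcal E_{d,P}[q^\ast,F]\|_\infty^2\le2C^2K^{2-2\mu}+2P^{-1}\|f\|_{H^1}^2 .
\]
\end{corollary}

\begin{proof}
The periodic function $\tilde f$ is continuous and piecewise $H^1$, hence locally $H^1$.
Since $Q_K$ multiplies its Fourier coefficients by numbers in $[0,1]$, Parseval's identity and evenness give $\|q_K\|_{H^1}\le\|f\|_{H^1}$.
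By \eqref{eq:mse_inf}, the squared error is at most twice the minimum in \eqref{eq:min}.
We bound this minimum by inserting $q_K$ and applying Theorem~\ref{thm:forward}.
\end{proof}

\section{Conclusions}\label{sec:concl}

The forward error of kernel slicing is governed by the identity \eqref{eq:split}.
Its first term reflects the smoothness of $f$ and is handled by Plancherel's theorem.
Its second term reflects the lack of periodicity and is damped by the slicing operator.
For $r\le d/2+1$, we obtain the orders that \cite{RHN2025} reaches only under an additional periodicity assumption.
As in that work, the constant $C$ depends on $d$ and is not claimed to be small, so explicit bounds for moderate $K$ in high dimensions remain to be found.

\appendix
\section{Proof of Theorem~\ref{thm:norm}}\label{app:norm}

\paragraph{Parts (i) and (ii)}
For $0<t\le1$ and $1<p\le\infty$, a substitution shows that $\|\mathcal D_tv\|_p\le t^{-1/p}\|v\|_p$.
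By Minkowski's integral inequality,
\[
 \|\Sd[v]\|_p\le\|\Sd[|v|]\|_p\le\|v\|_p\int_0^1t^{-1/p}\varrho_d(t)\d t .
\]
For $p<\infty$, the integral is at most $c_dp/(p-1)$ because $\varrho_d\le c_d$.
For $p=\infty$, it equals $1$, and $v\equiv1$ gives equality.

\paragraph{Part (iii)}
For $0<s\le1$, we have $|\Sd[v](s)|\le c_d\int_0^1|v(ts)|\d t\le c_d\|v\|_1/s$.
Multiply by $w(s)$ and integrate.

\paragraph{Part (iv)}
Let $v\in H^1$.
By \eqref{eq:sobolev}, each dilation with $0<t\le1$ satisfies
\begin{equation}\label{eq:dilation}
 \|\mathcal D_tv\|_{H^1}^2\le\|v\|_\infty^2+t\|v'\|_2^2\le2\|v\|_{H^1}^2 .
\end{equation}
Insert $v(ts)=v(0)+\int_0^s tv'(ty)\d y$ into \eqref{eq:Sd}.
Fubini's theorem applies since $\int_0^1t|v'(ty)|\d y\le\|v'\|_1$.
It shows that $\Sd[v]$ is absolutely continuous with $\Sd[v]'(s)=\int_0^1tv'(ts)\varrho_d(t)\d t$ for almost every $s$.
In particular, $|\Sd[v]'|\le\Sd[|v'|]$.
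Finally, Jensen's inequality for $\Sd[v]$ and $\Sd[v]'$, together with \eqref{eq:dilation}, gives
\[
 \|\Sd[v]\|_{H^1}^2\le\int_0^1\|\mathcal D_tv\|_{H^1}^2\,\varrho_d(t)\d t\le2\|v\|_{H^1}^2 .
\]
This proves the theorem. \qed

\end{document}
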